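# Knowledge Transfer for Every Learner: Privacy in Polynomial Time from Public Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Many successful training algorithms come with no theory. All we know is that they work on the data at hand. The PATE framework of Papernot et al. makes such an algorithm differentially private with the help of public unlabeled data, but it does not guarantee that the private model is accurate.

We show that this guarantee can be obtained for every learning algorithm and every distribution, in polynomial time. Teachers holding disjoint private data select a training set for the student, one public record at a time. They rate each candidate by completing the training set with their own records and running the learner. If the learner uses $n$ examples, then $\tilde O(n/(\gamma\varepsilon)+1/\gamma^2)$ teachers suffice for the same learner, run on the selected records, to come within $\gamma$ of its non-private accuracy. Privacy covers a teacher's entire dataset.

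To our knowledge, earlier results either try exponentially many labelings or assume that the learner has a guarantee beyond the given distribution. Our method also tolerates distribution shift. It yields an efficient private generator that matches the true distribution on exponentially many adaptively chosen black-box programs.

## 1 Introduction

Models trained on sensitive records can reveal those records. Differential privacy prevents this, but obtaining it usually means redesigning the training algorithm, and the redesigned algorithm may no longer work.

Papernot et al. (2017) proposed a way to leave the algorithm untouched. In PATE, teachers are trained on disjoint parts of the sensitive data, their noisy votes label public inputs, and a student is trained on these labels. The privacy proof applies to any learner. The accuracy proofs found since then do not. They need a PAC learner, or an optimization oracle for a hypothesis class, because the student is trained on a distribution that differs from the real one (Bassily et al., 2018; Liu et al., 2021).

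Accurate votes are indeed not enough. Take two inputs, a common one and one of probability $0.01$, both with label $1$. Consider a learner that predicts $0$ on the rare input, and predicts on the common input whatever label it saw on the rare one. With enough data, its teachers are unanimous and 99% accurate. Trained on their votes, it is always wrong. The example is artificial, but a black-box method cannot exclude it.

This leaves open the basic question behind PATE. *Given public unlabeled data, can every efficient learner be made private efficiently, without losing accuracy?* Without public data the answer is no, under cryptographic assumptions (Bun and Zhandry, 2016). With public data and exponential time the answer is yes, by trying every labeling (Hopkins et al., 2022).

We prove that the answer is yes in polynomial time. Our teachers do not predict labels. They report how useful a labeled public record would be to the learner. A fresh real record would leave the learner's expected accuracy unchanged, and some public record with a guessed label does almost as well. The student's training set can therefore be filled one position at a time, with private data standing in for the positions not yet filled.

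Each of the $n$ choices must be accurate to about $1/n$, while a single teacher's rating might swing by a constant in every round. We prevent such swings by charging for them in the rating itself. This brings the number of teachers down to nearly $n$.

Section 5 discusses earlier work. Our contributions are the following.

- We give a polynomial-time, black-box transformation that makes any learner private and preserves its expected utility on each distribution, for any bounded utility (Theorem 1). The student is the original learner.
- We require only that the public distribution dominate the private one within a factor $R$. For public unlabeled data, $R$ is the number of classes. The number of teachers grows only logarithmically with $R$.
- We give a variant, with more teachers, that needs no trusted aggregator. Each teacher sends one randomized bit (Proposition 3).
- We construct an efficient private generator that answers $T$ adaptive queries about arbitrary programs. The number of teachers is logarithmic in $T$, and no consensus is needed (Theorem 8).
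- We show that any black-box method needs $\Omega(R)$ calls (Proposition 9).

These results are theoretical, and the running times are large polynomials. We use about $n^2$ private records, whereas exhaustive search uses about $n$. We do not know whether this gap is necessary.

## 2 Private learning with teachers that rate records

This section describes the setting, the teachers, and the way their ratings determine the student's training set. Throughout, $\gamma,\beta,\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$. Logarithms are natural, and $\tilde O$ hides factors polylogarithmic in $n$, $R$, and the inverses of these four parameters.

### 2.1 Setting up the ensemble of teachers

**Learner and utility:** Private records are drawn independently from an unknown distribution $P$ on a space $Z$. A randomized learner $A$ maps $n$ records to a model. A possibly randomized utility $u(h,z)\in[0,1]$ evaluates a model $h$ on a record $z$, for instance by checking the predicted label.

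Both $A$ and $u$ are black boxes, and separate calls share no state. A run that exceeds a fixed time limit has utility $0$. For $B\in Z^n$, let
$$F(B)=\mathbb E_{z\sim P}\,\mathbb E\,[u(A(B),z)],\qquad F^*=\mathbb E_{B\sim P^n}F(B).$$
Thus $F^*$ is the learner's non-private performance. We assume nothing about its performance on other distributions.

**Public data:** We can sample from a public distribution $Q$ such that, for a known $R\ge1$,
$$P(E)\le R\,Q(E)\quad\text{for all events }E. \tag{1}$$
Suppose that there are $c$ classes and that unlabeled inputs from the true marginal are public. Attaching a uniformly random label to such an input gives (1) with $R=c$. If the private marginal has density at most $\rho$ with respect to the public one, then $R=\rho c$ works.

**Data partitioning:** There are $K$ teachers with disjoint data. Each holds $n$ *pairs* of records, one pair for each position of a training set, together with $r=\lceil2/\gamma\rceil$ validation records.

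**Values:** A *prefix* is a sequence $B\in Z^i$ with $0\le i\le n$, and $Bz$ denotes its extension by $z$. Teacher $k$ evaluates $B$ by the following experiment. It appends one uniformly chosen member of each of its pairs $i+1,\dots,n$, runs $A$, and applies $u$ to a uniformly chosen validation record. Its *value* $v_k(B)$ is the expected outcome, with its data held fixed. If pair $i+1$ is $(z,z')$, then
$$v_k(B)=\tfrac12\big(v_k(Bz)+v_k(Bz')\big). \tag{2}$$

### 2.2 Transfer of the ratings to a student

We use the parameters
$$\beta'=\frac\beta6,\qquad \xi=\frac{\gamma}{100n},\qquad m=\Big\lceil\frac{2R}{\xi}\log\frac n{\beta'}\Big\rceil,$$
$$\Gamma=12+300\log(nK),\qquad \eta=\frac{\varepsilon}{64\,(\Gamma+1+\log(1/\delta))}.$$
A teacher estimates a value by averaging $\lceil\log(2K(nm+1)/\beta')/(2\xi^2)\rceil$ independent runs of the experiment. We write $\hat v_k$ for these estimates. Once computed, an estimate is stored and reused.

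**Scores:** Let $\psi(v)=v+v^2$. A teacher scores a move from value $v$ to value $x$ by
$$s(x,v)=\psi(x)-\psi(v)-\tfrac16(x-v)^2. \tag{3}$$
On $[0,1]^2$ we have $|s(x,v)|\le4|x-v|$, and $s$ is $4$-Lipschitz in each argument.

**Aggregation:** Start from the empty prefix $B_0$. All teachers are active, and teacher $k$ has charge $w_k=0$. In round $i=1,\dots,n$:

1. Draw a list of $m$ fresh candidates from $Q$.
2. For each candidate $z$, compute
$$\hat S_i(z)=\sum_{k\text{ active}}s\big(\hat v_k(B_{i-1}z),\hat v_k(B_{i-1})\big).$$
3. Select an entry $z$ of the list with probability proportional to $\exp(\eta\hat S_i(z))$. Publish it and set $B_i=B_{i-1}z$.
4. Each active teacher adds $(\hat v_k(B_i)-\hat v_k(B_{i-1}))^2$ to $w_k$. If $w_k>\Gamma$, it retires without announcement.

Step 3 is the exponential mechanism (McSherry and Talwar, 2007). Only the lists and the selected entries are released.

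**Training the student:** The student is $A(B_n)$. Its training set consists entirely of public candidates.

**Theorem 1.** *For every $A$, $u$ and $Q$, the procedure is $(\varepsilon,\delta)$-differentially private with respect to replacing all the data of one teacher. There is an absolute constant $C$ such that, if (1) holds and*
$$K\ge C\left(\frac{n}{\gamma\varepsilon}\log\frac{Rn}{\gamma\beta}\,\log\frac{nK}{\delta}+\frac{\log(1/\beta)}{\gamma^2}\right), \tag{4}$$
*then $F(B_n)\ge F^*-\gamma$ with probability at least $1-\beta$. The procedure uses $\tilde O(Rn^2/\gamma)$ public samples and $\tilde O(KRn^4/\gamma^3)$ calls to $A$ and $u$.*

The privacy guarantee holds even if (1) fails or the learner is malicious. The resource bounds follow directly from the parameters.

## 3 Analysis of the approach

We first analyze a simpler procedure that gives the qualitative result. We then bound the privacy cost and the utility of the procedure above. Omitted proofs are in Appendix A.

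### 3.1 Preliminaries and a simple analysis

**Definition 1.** Two inputs are *adjacent* if they differ only in the data of one teacher. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[\mathcal M(d)\in E]\le e^\varepsilon\Pr[\mathcal M(d')\in E]+\delta$$
for all adjacent $d,d'$ and all events $E$.

This implies the usual guarantee for a single record. The next lemma is the only use of (1) in Theorem 1.

**Lemma 2.** *Assume (1), and let $g$ be a fixed function with values in an interval of length $\ell$. With probability at least $1-\beta'/n$, one of $m$ independent samples from $Q$ satisfies $g(z)\ge\mathbb E_Pg-\xi\ell$.*

Let $V(B)$ be the expectation of $F$ when the prefix $B$ is completed with samples from $P$. Then $V(B_0)=F^*$ and $V(B)=\mathbb E_{z\sim P}V(Bz)$. By Lemma 2, some candidate nearly preserves $V$ in every round. To find it, we only need to estimate $V$.

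**Proposition 3.** *Assume (1). Then $F(B_n)\ge F^*-\gamma$ can be achieved with probability $1-\beta$ using $\tilde O(Rn^4/(\gamma^3\varepsilon^2))$ teachers. Each teacher holds $n+1$ records, runs $A$ once, and publishes one $(\varepsilon,0)$-differentially private bit.*

This procedure spends fresh teachers on every candidate. Theorem 1 reuses the same teachers throughout, so we must control both their privacy cost and overfitting to their data.

### 3.2 Moments of the privacy loss

We use the moments accountant (Abadi et al., 2016). A standard bound would charge a teacher for its largest score on any candidate. We charge it only for its score on the *selected* candidate.

**Lemma 4.** *Let $\lambda\ge1$. Let $p,p'$ be distributions on a finite set with $p'(j)\propto p(j)e^{-g_j}$, where $|g_j|\le1/(4\lambda)$. Then*
$$\mathbb E_{j\sim p}\left[\Big(\frac{p(j)}{p'(j)}\Big)^{\lambda}e^{-3\lambda^2g_j^2}\right]\le1.$$

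The retirement rule bounds the sum of a teacher's squared realized scores by $16(\Gamma+1)$, on every transcript. The moments of the privacy loss therefore depend on the number of rounds only through $\Gamma$, which is logarithmic. The resulting bound holds for all datasets.

### 3.3 Utility of the student

For a prefix $B$ of length $i-1$, define the *deficit*
$$D_k(B)=-\mathbb E_{z\sim P}\;s\big(v_k(Bz),v_k(B)\big).$$
It is the score that teacher $k$ would lose, on average, if we could append a fresh real record.

**Lemma 5.** *Fix $B$, the teacher's pairs after position $i$, and its validation records. Over the draw of pair $i$, we have $\mathbb E\,e^{D_k(B)/50}\le1$.*

This lemma explains the pairs and the form of (3). By (2), the current value averages two independent samples of $v_k(Bz)$, so it has half the variance of one sample. Because $\psi$ is convex, moving to a single fresh sample yields a gain proportional to that variance. The gain pays for the penalty $(x-v)^2/6$, with some left over to absorb sampling error.

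The next lemma rules out overfitting. Set $\Lambda=n\log m+\log(e/\beta')$. A *path* is a choice of one candidate from each list, and $B_i$ denotes its prefix of length $i$.

**Lemma 6.** *Fix the $n$ lists. With probability at least $1-2\beta'$ over the private data, the following hold for every path and every $(t_1,\dots,t_K)\in\{1,\dots,n\}^K$, where $d=|\{k:t_k<n\}|$:*
$$\sum_k\sum_{i\le t_k}D_k(B_{i-1})\le50\big(\Lambda+d\log(nK)\big), \tag{5}$$
$$\sum_k\psi(v_k(B_n))\le K\psi(F(B_n))+\frac K{2r}+50\Lambda. \tag{6}$$

To finish the proof, we add the selected scores over all rounds, and the $\psi$ terms telescope. Each retired teacher has accumulated a penalty large enough to cancel both its own value and its share of (5). Retirement thus causes no additional error.

## 4 Consequences and limits

### 4.1 Efficient learning with privacy

Taking $u$ to be one minus the loss, and $\beta=\gamma$, gives the following.

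**Corollary 7.** *Suppose that labels take $c$ values and that the input marginal can be sampled publicly. Let the loss be computable in polynomial time, with values in $[0,1]$. If a polynomial-time learner has expected loss $\alpha$ on $P$, then an $(\varepsilon,\delta)$-differentially private learner has expected loss at most $\alpha+2\gamma$ on $P$. Its running time is polynomial in that of the original learner and in $c$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\delta)$.*

The corollary covers every noise model and every target accuracy, and it preserves properness. For a fixed, efficiently samplable marginal, it needs no public dataset at all. With polynomially many labels, such a marginal therefore admits no separation between polynomial-time learning and polynomial-time private learning.

**Imperfect generators:** In Theorem 1, $Q$ may come from a generative model. Suppose that records are bit strings and that $A$ and $u$ are efficient. The proof applies (1) to one superlevel set of the total score in each round. Fixing the teachers' data and enough random coins gives a polynomial-size circuit that approximates this score within $\xi K$ on all records. Apply Lemma 2 to the circuit, with $m$ doubled. It then suffices that $P(E)\le RQ(E)+\xi/4$ for events decided by polynomial-size circuits, and the term $22n\xi$ in (9) below becomes $24n\xi$.

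### 4.2 Answering queries with a private generator

A *query* is a randomized program $q:Z^n\to[0,1]$. For a distribution $\pi$, let $q(\pi)$ be its expected output on $n$ independent samples from $\pi$. For example, $q$ may train a model and report its vote on a chosen input. Noisy voting needs about $\sqrt T$ teachers to answer $T$ such queries when the teachers disagree.

**Theorem 8.** *There is an $(\varepsilon,\delta)$-differentially private mechanism that maintains a public generator using*
$$\tilde O\left(\frac{n^2(n^2+\log T)}{\gamma^4\varepsilon}\right)$$
*teachers, each holding $O(n/\gamma)$ records, with the following guarantee. Assume (1). Let an analyst choose $T$ queries adaptively, with access to all outputs but no other access to the private data. With probability at least $1-\beta$, after each query $q$ is processed, the current generator's distribution $\pi$ satisfies $|q(\pi)-q(P)|\le\gamma$.*

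*Processing a query or generating a sample takes time polynomial in $n$, $R$, $1/\gamma$, $1/\varepsilon$, $\log(T/(\beta\delta))$, and the running times of the submitted programs.*

If a query separates $P$ from the generator, a hybrid argument gives a discriminator for a single record. That discriminator has private records hard-wired into it, so it cannot be published. We treat its construction as a learning algorithm and apply Theorem 1. This gives a discriminator containing only public records, which we use to update the generator. Appendix B has the proof.

### 4.3 The dependence on the public distribution

The linear dependence on $R$ in the running time of Theorem 1 is necessary.

**Proposition 9.** *For all integers $R,X\ge2$, there is a random instance with $n=1$ and $F^*=1$ that satisfies (1) and has the following property. Any algorithm that uses $N$ private records, is $(\varepsilon,\delta)$-differentially private for single records, and calls $u$ at most $t$ times has expected utility at most*
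$$\frac{t+1}{R}+N\Big(\frac{e^\varepsilon}{X}+\delta\Big).$$

For large $X$ and $\delta\ll1/N$, constant utility requires $t+1=\Omega(R)$. The case $t=0$, $R=2$ shows that access to the utility is needed even for binary labels.

## 5 Discussion and related work

The teacher ensemble and the public student data come from Papernot et al. (2017). Papernot et al. (2018) improved the aggregation when teachers agree. Bassily et al. (2018) and Liu et al. (2021) proved accuracy for classes of bounded VC dimension, using learners with guarantees on relabeled data. Block et al. (2024) gave oracle-efficient algorithms under a density-ratio condition on the input marginal. They assume an empirical risk minimization oracle, and treat convex Lipschitz losses and binary classification. These specialized methods can use fewer private records than ours. They do not apply to a learner known only to work on $P$.

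Semi-private learning by exhaustive search goes back to Beimel et al. (2013) and Alon et al. (2019). The closest result to Theorem 1 is the reduction of Hopkins et al. (2022), which runs a learner on the possible labelings of a public sample and privately selects an output. For an arbitrary learner, that search takes $c^n$ calls.

Linder et al. (2025), Steinke and Steinke (2025), and Afzali, Ashtiani and Smith (2026) privately evaluate numerical black-box functions without public data. Their goal is to approximate a function's value. Our models need not be close to one another in any metric.

Feldman and Steinke (2017) answer exponentially many queries about estimators, using an inefficient mechanism. Ullman (2013) showed that, if one-way functions exist, efficient mechanisms cannot in general answer much more than quadratically many queries. Haghtalab et al. (2020) use a density-ratio assumption to release linear queries. Theorem 8 handles arbitrary programs on $n$ records efficiently under (1). Its outer loop follows private multiplicative weights (Hardt and Rothblum, 2010) and the dense model theorem (Reingold et al., 2008).

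Several other ideas have earlier sources. Filling one position at a time is the method of conditional expectations (Erdős and Selfridge, 1973). Mahloujifar and Mahmoody (2019) use a similar procedure to construct poisoning attacks. Choosing data for its effect on training is also the aim of dataset distillation (Wang et al., 2018). Retirement is an individual privacy filter in the style of Feldman and Zrnic (2021), and charging by the realized outcome is related to the technique of Cohen and Lyu (2023). Proposition 9 adapts the signature argument of Dwork et al. (2009).

## 6 Conclusions

Public unlabeled data suffices to make any efficient classification algorithm private in polynomial time, with an arbitrarily small loss of accuracy. The teachers need to rate training records, since their predictions alone may not tell a black-box student what it needs.

The main open question is whether nearly $n$ private records suffice in polynomial time. It also remains to be seen whether inexpensive approximations to the ratings make the approach practical.

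## A Proofs for the analysis

**Proof of Lemma 2.** The case $\ell=0$ is trivial. Otherwise let $p=P(g\ge\mathbb E_Pg-\xi\ell)$. Since $g-\mathbb E_Pg\le\ell$,
$$0=\mathbb E_P[g-\mathbb E_Pg]\le p\ell-(1-p)\xi\ell.$$
Hence $p\ge\xi/2$. By (1), all $m$ samples miss this event with probability at most $e^{-m\xi/(2R)}\le\beta'/n$. ∎

**Proof of Proposition 3.** In each round, draw $m$ candidates. Assign $O(\log(nm/\beta)/(\xi\varepsilon)^2)$ fresh teachers to each candidate $z$. Each of these teachers completes $Bz$ with its own records, runs $A$, and evaluates $u$ on one further record. It draws a bit with this mean, flips it with probability $1/(1+e^\varepsilon)$, and publishes the result. This bit is $(\varepsilon,0)$-differentially private.

By Hoeffding's inequality, the debiased averages estimate all $nm$ values $V(Bz)$ within $\xi$, with probability $1-\beta/2$. Select the candidate with the largest estimate. By Lemma 2, except with a further probability $\beta'$, each round lowers $V$ by at most $3\xi$. Finally, $V(B_n)=F(B_n)$ and $3n\xi\le\gamma$. ∎

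**Proof of Lemma 4.** We have $p(j)/p'(j)=e^{g_j}\,\mathbb E_pe^{-g}$. Using $x\le e^{x-1}$, the quantity to be bounded is
$$\mathbb E_p\big[e^{\lambda g-3\lambda^2g^2}\big]\big(\mathbb E_pe^{-g}\big)^\lambda\le\exp\Big(\mathbb E_p\big[e^{\lambda g-3\lambda^2g^2}-1+\lambda(e^{-g}-1)\big]\Big).$$
Put $y=\lambda g$, so that $|y|\le1/4$. The inequality $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$, gives
$$\log(1+y-y^2)\ge y-y^2-y^2(1-y)^2\ge y-3y^2.$$
Thus $e^{y-3y^2}-1\le y-y^2$. Also, $\lambda(e^{-g}-1)\le\lambda(-g+g^2)\le-y+y^2$. The integrand in the exponent is therefore nonpositive. ∎

**Proof of Theorem 1 (privacy).** Consider two inputs that differ at teacher $k$. Fix the lists and all coins used in the estimates, assigning coins in advance to each teacher, round and list position. Every teacher's estimates, charge and status are now functions of its own data and the earlier selections.

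Given any history, all other teachers submit the same scores on both inputs. Let $s_{i,j}$ and $s'_{i,j}$ be the two scores of teacher $k$ for entry $j$ in round $i$, each taken to be zero after the corresponding retirement. The two selection distributions are related as in Lemma 4, with
$$g_{i,j}=\eta(s_{i,j}-s'_{i,j}),\qquad |g_{i,j}|\le8\eta.$$

A charge never exceeds $\Gamma+1$. Since $|s(x,v)|\le4|x-v|$, every sequence of selections $j_1,\dots,j_n$ satisfies
$$\sum_ig_{i,j_i}^2\le2\eta^2\sum_i\big(s_{i,j_i}^2+s_{i,j_i}'^{\,2}\big)\le64\eta^2(\Gamma+1).$$

Take $\lambda=2\log(1/\delta)/\varepsilon\ge1$. Then $8\eta\le1/(4\lambda)$. Let $\mathcal L$ be the log-likelihood ratio of the transcript. Applying Lemma 4 conditionally in each round gives
$$\mathbb E\exp\Big(\lambda\mathcal L-3\lambda^2\sum_ig_{i,j_i}^2\Big)\le1.$$
Consequently,
$$\log\mathbb E\,e^{\lambda\mathcal L}\le192\lambda^2\eta^2(\Gamma+1)\le\lambda\varepsilon/2.$$
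Markov's inequality gives $\Pr[\mathcal L>\varepsilon]\le e^{-\lambda\varepsilon/2}=\delta$, which implies the privacy inequality. Averaging over the lists and coins preserves it. ∎

**Proof of Lemma 5.** The function $z\mapsto v_k(Bz)$ does not depend on pair $i$. Let $\mu$ and $\sigma^2$ be its mean and variance under $P$, and put $Y=v_k(B)-\mu$. By (2), we have $\mathbb EY=0$, $\mathbb EY^2=\sigma^2/2$ and $|Y|\le1$. Expanding (3) gives
$$D_k(B)=W-\tfrac56\sigma^2,\qquad W=(1+2\mu)Y+\tfrac76Y^2.$$
Here $\mathbb EW=7\sigma^2/12$ and $|W|\le5|Y|$. Set $\theta=1/50$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\,e^{\theta D_k(B)}\le\exp\Big(\tfrac7{12}\theta\sigma^2+\tfrac{25}2\theta^2\sigma^2-\tfrac56\theta\sigma^2\Big)=1.\qquad∎$$

**Proof of Lemma 6.** Fix a path and $(t_1,\dots,t_K)$. The deficit $D_k(B_{i-1})$ depends only on teacher $k$'s pairs $i,\dots,n$ and its validation records. Integrate out pair $1$, then pair $2$, and so on, applying Lemma 5 each time. Since teachers are independent,
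$$\mathbb E\exp\Big(\tfrac1{50}\sum_k\sum_{i\le t_k}D_k(B_{i-1})\Big)\le1.$$
Thus (5) fails with probability at most $e^{-\Lambda}(nK)^{-d}$. Summing over paths and vectors $(t_k)$ bounds the total failure probability by
$$m^ne^{-\Lambda}\Big(1+\frac{n-1}{nK}\Big)^K\le\beta'.$$

For (6), fix a path and put $Y=v_k(B_n)-F(B_n)$. The value $v_k(B_n)$ averages $r$ independent variables in $[0,1]$ with mean $F(B_n)$. So $\mathbb EY=0$ and $\mathbb EY^2\le1/(4r)$. The variable
$$W=\psi(v_k(B_n))-\psi(F(B_n))=(1+2F(B_n))Y+Y^2$$
satisfies $|W|\le4|Y|$. With $\theta=1/50$,
$$\mathbb E\,e^{\theta W}\le\exp\Big(\frac{\theta+16\theta^2}{4r}\Big)\le e^{\theta/(2r)}.$$
By independence and Markov's inequality, (6) fails for this path with probability at most $e^{-\Lambda}$. A union bound over the $m^n$ paths completes the proof. ∎

**Proof of Theorem 1 (utility).** Define $S_i$ like $\hat S_i$, with the same active teachers but with exact values in place of estimates. It takes values in $[-4K,4K]$ and is determined before list $i$ is drawn. With probability at least $1-6\beta'=1-\beta$, all of the following hold.

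- Every estimate is within $\xi$ of its value, by Hoeffding's inequality. Hence $|\hat S_i-S_i|\le8\xi K$ on every candidate.
- Every list contains a candidate with $S_i(z)\ge\mathbb E_PS_i-8\xi K$, by Lemma 2.
- Every selected score is within $\eta^{-1}\log(nm/\beta')$ of the largest score on its list. Indeed, each entry below this level is selected with probability at most $\beta'/(nm)$.
- Inequalities (5) and (6) hold. Lemma 6 applies because the lists are independent of the private data.
- The average of the $v_k(B_0)$ is at least $F^*-\sqrt{\log(1/\beta')/(2K)}$. This follows from Hoeffding's inequality, since $\mathbb E\,v_k(B_0)=F^*$.

By the first three statements, the score selected in round $i$ is at least
$$-\sum_{k\text{ active}}D_k(B_{i-1})-16\xi K-\eta^{-1}\log(nm/\beta').$$
Let $t_k$ be the last round in which teacher $k$ submits scores, let $w_k$ be its final charge, and let $d=|\{k:t_k<n\}|$. Sum over the rounds and apply (5):
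$$\sum_k\Big[\psi(\hat v_k(B_{t_k}))-\frac{w_k}6\Big]\ge\sum_k\psi(\hat v_k(B_0))-50\Lambda-50d\log(nK)-16n\xi K-\frac n\eta\log\frac{nm}{\beta'}. \tag{7}$$

If $t_k<n$, then $w_k>\Gamma$, so the corresponding term on the left is at most $2-\Gamma/6=-50\log(nK)$. If $t_k=n$, the term is at most $\psi(v_k(B_n))+3\xi$, since $\psi$ is $3$-Lipschitz on $[0,1]$. The terms involving $d$ cancel. Using $\psi\ge0$ to restore the retired teachers to the sum, we obtain
$$\frac1K\sum_k\psi(v_k(B_n))\ge\frac1K\sum_k\psi(v_k(B_0))-22n\xi-\frac{50\Lambda}K-\frac n{\eta K}\log\frac{nm}{\beta'}. \tag{8}$$

Bound the left side using (6). Bound the first term on the right using Jensen's inequality and the last statement in the list. This gives
$$\psi(F^*)-\psi(F(B_n))\le22n\xi+\frac1{2r}+\frac{100\Lambda}K+\frac n{\eta K}\log\frac{nm}{\beta'}+3\sqrt{\frac{\log(1/\beta')}{2K}}. \tag{9}$$
The first two terms total at most $0.47\gamma$. We have $\log(nm/\beta')=O(\log(Rn/(\gamma\beta)))$ and $1/\eta=O(\log(nK/\delta)/\varepsilon)$. So (4), with $C$ large enough, bounds the remaining terms by $\gamma/2$. Since $\psi'\ge1$ on $[0,1]$, it follows that $F(B_n)\ge F^*-\gamma$. ∎

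## B Appendix: The private generator and the lower bound

### B.1 Proof of Theorem 8

Set
$$a=\frac\gamma{8n},\qquad m_0=\lceil R\log(4/a)\rceil,\qquad M=\Big\lfloor\frac{\log m_0}{a^2}\Big\rfloor.$$

**The generator:** We maintain a public function $G:Z\to\mathbb R$, initially zero. The generator draws $m_0$ fresh records from $Q$ and returns one of them with probability proportional to $e^{G(z)}$. Let $\pi$ be its output distribution.

The mechanism runs for at most $M+1$ epochs. Each epoch uses two fresh groups of teachers, one for testing and one for updating $G$.

**Testing:** The testing group has $K_0=O(\log(T(M+1)/\beta)/(\gamma^2\varepsilon))$ teachers. For the current query $q$, let $\bar q$ be the average of their outputs, each computed on $n$ of the teacher's records. Let $\hat q$ be an estimate of $q(\pi)$ from $K_0$ generated datasets.

Submit $\bar q-\hat q$ and then $\hat q-\bar q$ to AboveThreshold, with threshold $\gamma/2$. This mechanism adds Laplace noise of scale $2/(\varepsilon K_0)$ once to the threshold, and of scale $4/(\varepsilon K_0)$ to each statistic. It stops at the first crossing. It is $(\varepsilon,0)$-differentially private for adaptive statistics of sensitivity $1/K_0$ (Dwork and Roth, 2014, Theorem 3.23).

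If neither statistic crosses, the query has been processed. Otherwise we update $G$ and test the same query in the next epoch.

Fix the earlier history and the coins of the analyst and the generator. Up to the first crossing, the epoch's queries form a fixed sequence that is independent of the testing group. Hoeffding's inequality and the Laplace tail bound therefore apply. Except with probability $\beta/(2(M+1))$, all the estimates $\bar q$ and $\hat q$ in the epoch have error at most $\gamma/16$, and all noise variables have magnitude at most $\gamma/16$.

On this event, a processed query satisfies $|q(P)-q(\pi)|\le3\gamma/4$. A crossing implies $q(P)-q(\pi)\ge\gamma/4$, after replacing $q$ by $1-q$ if the second statistic crossed.

**Finding a discriminator:** Define a learner $A_q$ as follows. On input $(z_1,\dots,z_n)$, it draws a uniform index $I\in\{1,\dots,n\}$, independent records $y_1,\dots,y_n\sim\pi$, and coins $\omega$ for $q$. It outputs the function
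$$h(z)=q(z_1,\dots,z_{I-1},z,y_{I+1},\dots,y_n;\omega).$$
Use the utility $u(h,z)=(1+h(z)-h(z'))/2$, where $z'\sim\pi$ is fresh.

Let $H_i$ be the expectation of $q$ under $P^i\times\pi^{n-i}$. The non-private performance of $A_q$ is
$$F^*=\frac12+\frac1{2n}\sum_{i=1}^n(H_i-H_{i-1})=\frac12+\frac{q(P)-q(\pi)}{2n}\ge\frac12+a.$$
Apply Theorem 1 to the updating group, with accuracy $a/4$ and failure probability $\beta/(4(M+1))$. It publishes a sequence $B$ such that
$$\mathbb E_{h\sim A_q(B)}\big[\mathbb E_Ph-\mathbb E_\pi h\big]\ge3a/2.$$

Let $\phi$ be the average of $O(a^{-2}\log((M+1)/\beta))$ independent outputs of $A_q(B)$. By Hoeffding's inequality, except with probability $\beta/(4(M+1))$,
$$\mathbb E_P\phi-\mathbb E_\pi\phi\ge a. \tag{10}$$
Replace $G$ by $G+4a\phi$. Evaluating $\phi$ requires only $q$ and stored public records and coins, so generators do not call earlier generators.

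**Counting updates:** With probability at least $1-\beta$, none of the failures above occurs. Consider the potential
$$\Phi(G)=\mathbb E_{z_1,\dots,z_{m_0}\sim Q}\log\Big(\frac1{m_0}\sum_je^{G(z_j)}\Big)-\mathbb E_PG,$$
which starts at zero. Apply Hoeffding's lemma to the generator's choice within each list. Since $\phi\in[0,1]$, inequality (10) gives
$$\Phi(G+4a\phi)-\Phi(G)\le4a(\mathbb E_\pi\phi-\mathbb E_P\phi)+\frac{(4a)^2}8\le-2a^2.$$

After $t$ updates, $0\le G\le4at$. For $x\in[0,1]$ and $b>0$, convexity gives $1-e^{-bx}\ge x-e^{-b}$. Together with (1), this yields
$$\mathbb E\max_jG(z_j)\ge\int_0^{4at}\Big(1-e^{-(m_0/R)P(G>y)}\Big)dy\ge\mathbb E_PG-4at\,e^{-m_0/R}\ge\mathbb E_PG-a^2t.$$
Hence
$$-\log m_0-a^2t\le\Phi(G)\le-2a^2t,$$
and so $t\le M$. Epoch $M+1$ cannot end in a crossing, and all queries are processed.

**Privacy and resources:** Each teacher takes part in one private subroutine. The rest of the interaction depends on its data only through that subroutine's outputs. The mechanism is therefore $(\varepsilon,\delta)$-differentially private.

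There are $\tilde O(n^2/\gamma^2)$ epochs. By Theorem 1, each update uses $\tilde O(n^2/(\gamma^2\varepsilon))$ teachers with $O(n/\gamma)$ records each. Adding the testing groups gives the stated number of teachers. All steps run in the stated polynomial time. ∎

### B.2 Proof of Proposition 9

Let $Z=[X]\times[R]$, let $Q$ be uniform, and choose a uniformly random function $g:[X]\to[R]$. Let $P$ be uniform on the graph of $g$. The learner outputs its single record, and $u(h,z)$ indicates whether $h$ lies on the graph. Then (1) holds and $F^*=1$.

Fix $g$, and let $x_i$ be the input part of private record $i$. If that record is replaced by a fresh one, the algorithm's output is independent of $x_i$, so its input part equals $x_i$ with probability at most $1/X$. By privacy, the probability in the original run is at most $e^\varepsilon/X+\delta$. A union bound over the $N$ records gives the second term.

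Now condition on the private records. The values of $g$ at all other inputs are independent and uniform. Treat the output as one more call to $u$, and assume $t+1\le R$, since otherwise the bound is trivial. Until the first successful guess at one of these inputs, call $j$ makes such a guess with probability at most $1/(R-j+1)$. The probability of any such success is thus at most
$$1-\prod_{j=1}^{t+1}\Big(1-\frac1{R-j+1}\Big)=\frac{t+1}R.\qquad∎$$
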